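\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Testing Uniqueness of Low-Rank Matrix Completion\\ Is Hard, Even for Random Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Singer and Cucuringu proposed efficient randomized tests, modeled on those of rigidity theory, for whether a pattern of observed entries determines a typical matrix of rank $d$. Their global test is known to be sufficient but not necessary. We prove that for every fixed $d\geq 3$ no efficient test can be both, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. It is NP-hard to distinguish patterns from which a real Gaussian matrix of rank $d$ is uniquely completable with overwhelming probability from patterns from which no generic real matrix of rank $d$ is uniquely completable. Deciding whether some generic real matrix is uniquely completable is complete for $\exists\forall\R$, the second level of the real polynomial hierarchy. Both results hold for rectangular matrices and for Gram matrices. They rest on a universality theorem: every system of linear measurements of a low-rank matrix, and every quadratic map, is simulated exactly by a pattern of generic entries of polynomial size. The main tool is the {\em virtual vertex}, a linear combination of rows or of columns that can be observed as if it belonged to the matrix.
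\end{abstract}

\section{Introduction}

Can one tell efficiently, from the positions of the observed entries, whether a typical low-rank matrix is determined by them? When the positions are random and numerous enough, the matrix is determined and can even be recovered by convex optimization \cite{CR}. In practice the positions are often dictated by the application, and one wants a test for the pattern at hand. Singer and Cucuringu \cite{SC} raised this problem and observed that it resembles the problem of locating points from some of their distances. That problem has an excellent solution. By the theorems of Connelly \cite{Connelly} and of Gortler, Healy, and Thurston \cite{GHT}, uniqueness of a generic framework depends only on its graph, and is decided by the rank of one random stress matrix. Singer and Cucuringu proposed the analogous test for matrix completion.

The analogy has since turned out to be imperfect. Kir\'aly, Theran, and Tomioka \cite{KTT} proved that the stress test is sufficient for unique completion of rectangular matrices, and that over $\C$ uniqueness is a generic property. The test is not necessary (see, e.g., \cite[Section 7.3]{GTT}), and Jackson, Jord\'an, and Tanigawa \cite{JJT} found a graph for which some generic real Gram matrices are uniquely completable and others are not. Sufficient conditions in terms of degrees and connectivity appear in \cite{JJT,GJJV}, and \cite{GJJV} records that no characterization is known for $d\geq2$. These results leave room for a better test that gives the right answer for the great majority of matrices. The hardness results for completing a given partial matrix \cite{Peeters,HMRW} or for affine rank minimization \cite{Majumdar} do not exclude such a test, because they encode a hard problem in specially chosen numerical data.

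We show that no such test exists in any fixed rank $d\geq 3$, unless $\mathrm{NP}\subseteq\mathrm{BPP}$. Let $X=UV^T$, where $U$ and $V$ have $d$ columns of independent standard Gaussian entries. It is NP-hard to distinguish patterns for which $X$ has a unique real completion with probability almost one from patterns for which this probability is zero (Theorem \ref{thm:gap}). The hardness lies entirely in the pattern, so drawing random realizations does not help. Deciding whether the probability is positive is $\exists\forall\R$-complete (Theorem \ref{thm:sigma}), and so is neither in NP nor in coNP unless the polynomial hierarchy collapses. The same statements hold for Gram matrices (Theorem \ref{thm:gram}).

The reason is that single entries are as expressive as arbitrary linear measurements. Given any linear measurements of a rank-$d$ matrix, we construct in polynomial time a pattern whose generic completions correspond one-to-one to their solutions (Theorem \ref{thm:univ}). It follows that every quadratic map is simulated by a completion problem of rank three (Theorem \ref{thm:quad}). The construction uses von Staudt's arithmetic by intersections of lines, as does Mn\"ev's universality theorem \cite{Mnev,Matousek}. The obstacle here is that a generic configuration has no incidences at all. We therefore carry out the intersections on vectors that are not vertices of the graph, but whose inner products can nevertheless be observed. To obtain hardness we then need a quadratic map that has extra real preimages {\em everywhere} as soon as a hidden system of equations is solvable. We take the critical equations of a nearest point problem, of the kind studied in \cite{ED}, and force the extra solutions by topology.

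Section \ref{sec:defs} collects definitions and the results that we quote. Section \ref{sec:univ} introduces virtual vertices and proves the universality theorems for rectangular matrices. Section \ref{sec:hard} derives the complexity of testing global completion, and Section \ref{sec:gram} transfers it to Gram matrices. Section \ref{sec:summary} discusses what remains open.

\section{Matrix completion: basic definitions and results}
\label{sec:defs}

Let $\F$ be $\R$ or $\C$. A {\em pattern} is a bipartite graph $G=(V,E)$ whose two sides, the {\em rows} and the {\em columns}, have at least $d$ vertices each. A {\em configuration} $p$ assigns a vector $p_v\in\F^d$ to each vertex. It defines the matrix $X(p)$ with entries $p_i\cdot p_j$, where $i$ is a row, $j$ is a column, and the dot product is bilinear. A matrix $\Gamma\in GL(d,\F)$ acts on configurations by applying $\Gamma$ to the row vectors and $\Gamma^{-T}$ to the column vectors. Two factorizations of a matrix of rank $d$ differ by this action.

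A {\em completion} of $X$ is a matrix over $\F$ of rank at most $d$ that agrees with $X$ on $E$. The matrix $X$ is {\em uniquely completable} if it is its only completion. A list of numbers is {\em generic} over a field if it is algebraically independent over that field, which is $\Q$ unless specified. A matrix is generic if it equals $X(p)$ for a generic $p$. A real configuration is {\em Gaussian} if its coordinates are independent standard normal variables. Such a configuration is generic with probability one.

\begin{lemma}\label{lem:generic}
Let $k\subset\F$ be a finitely generated field. An $n_1\times n_2$ matrix $X$ over $\F$ of rank at most $d\leq\min(n_1,n_2)$ is generic over $k$ if and only if its entries have transcendence degree $d(n_1+n_2)-d^2$ over $k$.
\end{lemma}

\begin{proof}
Necessity holds because the variety of such matrices has this dimension. Conversely, this transcendence degree forces the rank to be $d$. Write $X=X(p)$ and let $p'=\Gamma p$, where $\Gamma$ is generic over $k(p)$. Since $\Gamma$ is a rational function of $p$ and $p'$, the field $k(p')$ has transcendence degree at least $d^2$ over $k(X)$. Hence $p'$ is generic over $k$.
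\end{proof}

A pattern is {\em locally completable} if the observed entries of a generic matrix have transcendence degree $d|V|-d^2$. Equivalently, the completion matrix of \cite{SC}, which is the Jacobian of these entries, has rank $d|V|-d^2$. If moreover $|E|=d|V|-d^2$, the pattern is {\em minimally} locally completable. For a locally completable pattern, a generic matrix has finitely many completions, and all of them are generic by Lemma \ref{lem:generic}. For any other pattern a generic matrix has infinitely many completions, by the constant rank theorem.

We use two results from complexity theory. The class $\exists\forall\R$ consists of the problems that reduce in polynomial time to deciding sentences $\exists x\,\forall y\;\theta(x,y)$ over the reals, with $\theta$ quantifier-free. It contains the class $\Sigma_2^p$.

\begin{theorem}[Karp \cite{Karp}]\label{thm:karp}
It is NP-complete to decide, given integers $w_1,\ldots,w_n$ in binary, whether $w\cdot z=0$ for some $z\in\{-1,1\}^n$. This problem is called {\sc Partition}.
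\end{theorem}

\begin{theorem}[Schaefer and \v{S}tefankovi\v{c} {\cite[Corollary 1.3]{SS}}]\label{thm:ss}
It is $\exists\forall\R$-complete to decide sentences
\begin{equation}\label{eq:sentence}
\exists x\in[-1,1]^k\;\;\forall y\in[-1,1]^{k'}\;\;\theta(x,y),
\end{equation}
where $\theta$ is built with $\wedge$ and $\vee$ from strict inequalities between arithmetic terms.
\end{theorem}

\section{General rectangular low rank matrices}
\label{sec:univ}

Fix $d\geq 3$. A {\em sensing scheme} for $n_1\times n_2$ matrices, $n_1,n_2\geq d$, consists of parameters $t=(t_1,\ldots,t_k)$ and linear measurements
\[
\varphi_l(Y,t)=\sum_{i,j}B^l_{ij}(t)\,Y_{ij},\qquad l=1,\ldots,m,\qquad B^l_{ij}\in\Z[t].
\]
We allow $k=0$. In an input, polynomials are sums of monomials with coefficients in binary, while exponents and dimensions are in unary. A pair $(Y,t)$ is generic if $t$ is generic and $Y$ is a rank-$d$ matrix that is generic over $\Q(t)$. The {\em solutions} at $(Y,t)$ are the matrices $Y'$ over $\F$ of rank at most $d$ with $\varphi(Y',t)=\varphi(Y,t)$. Thus the parameters are generic but known.

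\begin{theorem}\label{thm:univ}
Let $d\geq3$. From a sensing scheme one can construct in polynomial time a pattern $G=(V,E)$ for which there are rational functions $Y(p)$, $t(p)$ of the configuration with the following properties, over both $\R$ and $\C$.
\begin{enumerate}
\item[(a)] If $p$ is generic then so is $(Y(p),t(p))$, and every generic pair arises in this way.
\item[(b)] If $p$ is generic, the number of completions of $X(p)$ equals the number of solutions at $(Y(p),t(p))$. (Both may be infinite.)
\item[(c)] $|E|\leq d(|V|-n_1-n_2)+m$.
\item[(d)] $Y(p)$ is a submatrix of $X(p)$ with its rows and columns rescaled. For Gaussian $p$, each scale factor is a standard Cauchy variable.
\end{enumerate}
\end{theorem}

\subsection{Measuring a function by a graph}

In this subsection and the next, the coordinates of $p$ are indeterminates and all graphs are bipartite. Let $\LL(G)=\Q(p)$, and let $\KK(G)\subseteq\LL(G)$ be the field generated by the observed entries $p_i\cdot p_j$, $ij\in E$. We call the elements of $\KK(G)$ {\em known}.

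Let $\Phi$ be a finite list of elements of $\LL(G)$, and let $G'\supseteq G$ have $s$ additional vertices and at most $ds+|\Phi|$ additional edges. We say that $G'$ {\em measures} $\Phi$ over $G$ if there is a list $y$ of $ds$ elements such that
\begin{equation}\label{eq:measure}
\LL(G')=\LL(G)(y),\qquad \KK(G')=\KK(G)(y,\Phi).
\end{equation}
The list $y$ is then algebraically independent over $\LL(G)$. Informally, the new entries determine the new vertices from the old ones, and reveal nothing about the old ones except $\Phi$. Two rules follow directly from (\ref{eq:measure}).

{\em Composition.} If $G'$ measures $\Phi$ over $G$, and $G''$ measures $\Phi'\subset\LL(G)$ over $G'$, then $G''$ measures $(\Phi,\Phi')$ over $G$.

{\em Elimination.} Let $G_1$ be $G$ together with $s$ isolated vertices, and let $G'$ measure $(y,\Phi)$ over $G_1$, where $|y|=ds$ and $\LL(G_1)=\LL(G)(y)$. If $\Phi'\subset\LL(G)$ has the same length as $\Phi$ and $\KK(G)(y,\Phi)=\KK(G)(y,\Phi')$, then $G'$ measures $\Phi'$ over $G$.

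Consider now a vector $w\in\LL(G)^d$, assigned to one of the two sides. We call $w$ a {\em virtual vertex} of $G$ of {\em cost} $\chi$ if we have a procedure that does the following. Given a graph $H\supseteq G$ and a vertex $v$ of $H$ that is not in $G$ and lies on the side opposite to $w$, it measures $w\cdot p_v$ over $H$ using at most $\chi$ new edges. We say that the procedure {\em joins} $v$ to $w$. The vector of an actual vertex is virtual of cost 1, and so is any nonzero known multiple of it. A virtual vertex of $G$ remains virtual in every larger graph.

\begin{lemma}\label{lem:coord}
Let $x_1,\ldots,x_d,w$ be virtual vertices of $H$ on the same side, with $x_1,\ldots,x_d$ linearly independent, and write $w=\sum_k c_kx_k$. Adding $d$ vertices and joining each of them to $x_1,\ldots,x_d,w$ measures $(c_1,\ldots,c_d)$ over $H$.
\end{lemma}

\begin{proof}
Let $r_1,\ldots,r_d$ be the new vectors. The joins measure the matrix $y=(r_l\cdot x_k)$ and the vector $(r_l\cdot w)=yc$. The matrix $y$ determines $r_1,\ldots,r_d$ over $\LL(H)$. It is invertible, so $(y,yc)$ and $(y,c)$ generate the same field. Now apply elimination.
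\end{proof}

The next lemma says that the intersection of a virtual line with a virtual hyperplane, in the projective sense, is again virtual.

\begin{lemma}\label{lem:meet}
Let $a_1,a_2,b_1,\ldots,b_{d-1}$ be virtual vertices of $G$ on the same side, of cost at most $\chi$, such that $a_1,b_1,\ldots,b_{d-1}$ are linearly independent. Suppose that
\[
w=\alpha_1a_1+\alpha_2a_2=\sum_{j=1}^{d-1}\beta_jb_j,\qquad \alpha_1,\alpha_2,\beta_j\in\KK(G),\quad\alpha_2\neq0 .
\]
If $H\supseteq G$ and $w'\neq0$ is a virtual vertex of $H$ on the opposite side, of cost at most $\chi$, then $w\cdot w'$ can be measured over $H$ with at most $3d^2\chi$ edges. In particular, $w$ is a virtual vertex of $G$ of cost $3d^2\chi$.
\end{lemma}

\begin{proof}
Add $d$ vertices with vectors $x_1,\ldots,x_d$ on the side of $w'$. Join
\[
x_1 \mbox{ to } a_1,a_2;\qquad x_2 \mbox{ to } b_1,\ldots,b_{d-1};\qquad x_3,\ldots,x_d \mbox{ to } a_1,b_1,\ldots,b_{d-1}.
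\]
Use Lemma \ref{lem:coord} to measure the coefficients in $w'=\sum_kc_kx_k$. All of them are nonzero, because $w'\neq0$ and the $x_k$ are generic over $\LL(H)$. We have measured $2+(d-1)+d(d-2)+d=d^2+1$ quantities. Let $y$ consist of all of them except $a_2\cdot x_1$.

The list $y$ determines the new vectors over $\LL(H)$. Indeed, $x_3,\ldots,x_d$ are determined by their products with a basis. This determines $c_1x_1+c_2x_2$. Since the products $b_j\cdot x_2$ are in $y$, we obtain every $b_j\cdot x_1$. Together with $a_1\cdot x_1$ these determine $x_1$, and then $x_2$. Furthermore,
\[
w\cdot w'=c_1\alpha_2\,(a_2\cdot x_1)+c_1\alpha_1\,(a_1\cdot x_1)+\sum_{k=2}^dc_k\sum_{j=1}^{d-1}\beta_j\,(b_j\cdot x_k).
\]
The factor $c_1\alpha_2$ is nonzero, and apart from $a_2\cdot x_1$ everything on the right lies in $\KK(H)(y)$. Hence $\KK(H)(y,a_2\cdot x_1)=\KK(H)(y,w\cdot w')$, and elimination applies. We used $2d^2+1$ joins, each of cost at most $\chi$. For the last assertion take $w'=p_v$.
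\end{proof}

We keep on each side $d-1$ {\em spare} vertices $h_1,\ldots,h_{d-1}$, whose purpose is to complete bases. Lemma \ref{lem:meet} is used in three ways. In each of them the vectors involved are assumed to be independent of the spare vectors.

{\em Products.} The product of two nonzero virtual vertices $w,w'$ on opposite sides can be measured. Take $a_1=h_1$, $a_2=w$, and $(b_j)=(w,h_2,\ldots,h_{d-1})$.

{\em Intersections of lines.} If $a_1,b_1,b_2$ are independent and $w=\alpha_1a_1+\alpha_2a_2=\beta_1b_1+\beta_2b_2$, with known coefficients and $\alpha_2\neq0$, then $w$ is virtual. Take $h_1,\ldots,h_{d-3}$ as the remaining $b_j$. This is where $d\geq3$ is needed.

{\em Generic points on a line.} Let $a_1,a_2$ be independent virtual vertices. Add a vertex with vector $r$ on their side, and use Lemma \ref{lem:coord} to measure the coefficients in
$r=c_1a_1+c_2a_2+\sum_{k=1}^{d-2}c_{k+2}h_k$.
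They determine $r$, so by elimination we have measured the empty list. We may take the ratio
\begin{equation}\label{eq:gamma}
\gamma=\frac{c_1}{c_2}=-\frac{\det(a_2,r,h_1,\ldots,h_{d-2})}{\det(a_1,r,h_1,\ldots,h_{d-2})}
\end{equation}
as a member of the list $y$ in (\ref{eq:measure}), in place of $c_1$. By Lemma \ref{lem:meet} with $(b_j)=(r,h_1,\ldots,h_{d-2})$, the vector $a_2+\gamma a_1$ is virtual. So we have gained a new known parameter $\gamma$ and a virtual point with coordinate $\gamma$.

\subsection{Linear combinations of vertices}

Generic points fix a projective frame, and intersections of lines then produce all points with prescribed coordinates in that frame.

\begin{lemma}\label{lem:linear}
Let $t\subset\KK(G)$, and let $e_0,\ldots,e_N$, $N\geq2$, be virtual vertices on one side whose coordinates, together with those of the spare vertices on that side, are algebraically independent over $\Q(t)$. Suppose that all $e_0+e_i$, $i\geq1$, and all $e_0+t_je_1$ are virtual, and that all costs so far are bounded in terms of $d$. Then every nonzero vector $\sum_{i\geq1}s_ie_i$ with $s_i\in\Z[t]$ is virtual, with cost polynomial in the length of $(s_1,\ldots,s_N)$.
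\end{lemma}

\begin{proof}
Each row of the following table is an intersection of lines. Here $s,s'\in\Z[t]$ are arbitrary, $i,j\geq1$ are distinct, and $x,x'$ are independent combinations of $e_1,\ldots,e_N$ over $\Z[t]$.
\[
\begin{array}{c|ll|ll|l}
 & a_1 & a_2 & b_1 & b_2 & w\\ \hline
1 & e_i & e_j & e_0+e_i & e_0+e_j & e_i-e_j\\
2 & e_j & e_0 & e_0+se_i & e_i-e_j & e_0+se_j\\
3 & x' & e_0+sx & e_0+s'x' & x & e_0+sx+s'x'\\
4 & e_0 & e_0+sx+s'x' & x & x' & sx+s'x'\\
5 & e_1-e_2 & e_0+se_1+s'e_2 & e_0 & e_1 & e_0+(s+s')e_1\\
6 & e_2 & e_0+se_1 & e_0 & e_1+s'e_2 & e_0+se_1+ss'e_2\\
7 & e_1 & e_0+se_1+s'e_2 & e_0 & e_2 & e_0+s'e_2
\end{array}
\]
In each row $\alpha_2=\pm1$ and all coefficients lie in $\Z[t]$. Also $a_1,b_1,b_2$ are independent as formal combinations of the $e_i$, whatever $s$ and $s'$ are. By the assumed genericity they are independent as vectors, and form a basis with $h_1,\ldots,h_{d-3}$.

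Call $s$ {\em available} if $e_0+se_1$ is virtual. By rows 1 and 2, every $e_0+se_i$ is then virtual. The elements $0$, $1$, and $t_j$ are available. Let $s,s'$ be available. Rows 3 and 5 show that $s+s'$ is available. Rows 3 and 4 make $e_1+s'e_2$ virtual, and then rows 6, 7, and 2 show that $ss'$ is available. The last three steps, started from the virtual vector $e_1-e_2$, show that $-s$ is available.

A polynomial of length $\ell$ is computed from $0,1,t_j$ by a formula of depth $O(\log\ell)$, obtained by arranging its sums and products in balanced trees and expanding its coefficients in binary. Hence $e_0+s_ie_i$ is reached by intersections nested to depth $O(\log\ell)$, where $\ell$ is the total length. For $s_i\neq0$, the vector $s_ie_i$ is virtual as a known multiple of $e_i$.

Finally, suppose that $x,x'$ are nonzero combinations with disjoint supports and that $x$, $x'$, $e_0+x$, $e_0+x'$ are virtual. Rows 3 and 4 with $s=s'=1$ make $e_0+x+x'$ and $x+x'$ virtual. We sum the nonzero terms $s_ie_i$ in a balanced tree. The total depth is $O(\log\ell)$ and each level multiplies the cost by at most $3d^2$, so the cost is polynomial in $\ell$.
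\end{proof}

\subsection{Arbitrary linear measurements}

We can now observe the product of any combination of rows with any combination of columns. A general measurement is a sum of such products. To observe only the sum, we copy each entry $Y_{ij}$ into a column of its own, and then observe a combination of those columns.

{\em Proof of Theorem} \ref{thm:univ}. Start with isolated vertices. On each side there are an {\em origin} and $d-1$ spare vertices. The {\em main} rows are $n_1$ scheme rows and one reference row. The main columns are $n_2$ scheme columns and one {\em carrier} for each pair $(i,j)$.

{\em Step 1: frames.} On each side let $e_0$ be the vector of the origin. For each main vertex $v$, add a generic point $e_0+\gamma_vp_v$ and put $e_v=\gamma_vp_v$. On the column side add also generic points $e_0+t_je_1$, $j=1,\ldots,k$, where $e_1$ belongs to a fixed main column. This defines $t(p)$. Call the resulting graph $G_1$. There is a list $y_1$, containing all $\gamma_v$, such that $\KK(G_1)=\Q(t,y_1)$, and such that $t$, $y_1$, the vectors $e_v$, the origins, and the spare vectors form an algebraically independent generating set of $\LL(G_1)$. Lemma \ref{lem:linear} applies on both sides, without parameters on the row side.

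Write $u_i$, $o$, $v_j$, $g_{ij}$ for the vectors $e_v$ of the scheme rows, the reference row, the scheme columns, and the carriers. Put $Y_{ij}(p)=u_i\cdot v_j$.

{\em Step 2: measurements.} Measure the following products of virtual vertices:
\begin{enumerate}
\item[(i)] the products of $o$, the row origin, and the spare rows with $v_1,\ldots,v_d$, and the products of the column origin and the spare columns with $u_1,\ldots,u_d$;
\item[(ii)] for each $(i,j)$, the products $u_i\cdot(g_{ij}-v_j)$ and $(u_i-o)\cdot g_{ij}$, and the products of $g_{ij}$ with the spare rows $h_1,\ldots,h_{d-2}$;
\item[(iii)] for each $l$ with $B^l\neq0$, the product $o\cdot\sum_{i,j}B^l_{ij}(t)g_{ij}$.
\end{enumerate}
The products in (i) and those with spare rows in (ii) need only single edges. By Lemma \ref{lem:linear}, the resulting graph $G$ has polynomial size. It is produced by a combinatorial recursion, in polynomial time.

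The lists (i) and (ii) contain $d$ quantities for each initial vertex other than the scheme rows and columns. They determine the vectors of those vertices from the $u_i$ and $v_j$, because they give the products of each such vector with a basis. Moreover,
\[
o\cdot g_{ij}=Y_{ij}+u_i\cdot(g_{ij}-v_j)-(u_i-o)\cdot g_{ij}.
\]
So the $l$th product in (iii) differs from $\varphi_l(Y,t)$ by a polynomial in $t$ and the quantities (ii). Let $y$ consist of $y_1$, the quantities (i) and (ii), and the auxiliary lists arising in Step 2. Then
\begin{equation}\label{eq:fields}
\LL(G)=\Q(u,v,t,y),\qquad \KK(G)=\Q\big(t,y,\varphi(Y,t)\big),
\end{equation}
and $(u,v,t,y)$ has $d|V|$ members. Thus $\Xi:p\mapsto(u,v,t,y)$ is a birational map defined over $\Q$. It is a bijection between generic configurations and generic tuples over $\F$, which gives (a). Counting edges as in the definition of measuring gives (c).

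For (d), the scale factors are the $\gamma_v$. By (\ref{eq:gamma}), each is a ratio of two determinants that differ in one column. Conditionally on the common columns, these are independent centered normal variables of equal variance, so their ratio is standard Cauchy.

{\em Step 3: counting solutions.} By (\ref{eq:fields}), $G$ is locally completable if and only if $\varphi(Y,t)$ has transcendence degree $d(n_1+n_2)-d^2$ over $\Q(t)$. If it does not, both numbers in (b) are infinite by the constant rank theorem. Suppose that it does, and fix a generic $p$ with $\Xi(p)=(u,v,t,y)$. By Lemma \ref{lem:generic}, every completion of $X(p)$ is generic, and every solution at $(Y(p),t)$ is generic over $\Q(t,y)$. It therefore suffices to compare generic configurations $q$ with generic tuples $\Xi(q)=(u',v',t',y')$.

By the second equation in (\ref{eq:fields}), the observed entries and the list $(t,y,\varphi)$ are rational functions of each other, with denominators that do not vanish at generic points. Hence $X(q)$ is a completion of $X(p)$ if and only if $t'=t$, $y'=y$, and $Y(q)$ is a solution at $(Y(p),t)$.

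The functions $t$, $y$, and $\gamma_v$ are known, so they are invariant under $GL(d,\F)$. Therefore $\Xi$ and $\Xi^{-1}$ commute with the action of $GL(d,\F)$, where the group acts on $(u,v)$ as usual and fixes $(t,y)$. Two generic configurations with the same $t$ and $y$ thus have the same $X$ if and only if they have the same $Y$. So $X(q)\mapsto Y(q)$ is a bijection from completions to solutions, which proves (b). \endproof

\subsection{Quadratic maps}

By a {\em quadratic map} we mean a list $f(\zeta;t)$ of $m$ polynomials of degree at most two in $\zeta=(\zeta_1,\ldots,\zeta_K)$, with coefficients in $\Z[t]$. The {\em fiber} of $(\zeta,t)$ is the set $\{\zeta'\in\F^K: f(\zeta';t)=f(\zeta;t)\}$.

\begin{theorem}\label{thm:quad}
Let $d\geq3$. From a quadratic map one can construct in polynomial time a pattern $G$ for which there are rational functions $\zeta(p)$, $t(p)$ with the following properties, over both $\R$ and $\C$.
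\begin{enumerate}
\item[(a)] If $p$ is generic then so is $(\zeta(p),t(p))$, and every generic pair arises in this way.
\item[(b)] If $p$ is generic, the number of completions of $X(p)$ is the size of the fiber of $(\zeta(p),t(p))$.
\item[(c)] If $m=K$ and $\det(\partial f/\partial\zeta)\not\equiv0$, then $G$ is minimally locally completable.
\item[(d)] For Gaussian $p$ and $T\geq1$, we have $\max_i|\zeta_i(p)|\leq T^3$ with probability at least $1-6K/T$.
\end{enumerate}
\end{theorem}

\begin{proof}
We apply Theorem \ref{thm:univ} to a scheme for $(d+K)\times(d+K)$ matrices. Let $I$ denote the first $d-1$ indices and label the remaining ones $*,1,\ldots,K$. This splits $Y$ into four blocks. For generic $Y$ the Schur complement $S=Y_{22}-Y_{21}Y_{11}^{-1}Y_{12}$ has rank one, and can be written uniquely as
\begin{equation}\label{eq:schur}
S=\lambda\left(\begin{array}{c}1\\ \zeta+\delta\end{array}\right)\left(\begin{array}{c}1\\ \zeta-\delta\end{array}\right)^{T},\qquad \lambda\neq0,\quad \zeta,\delta\in\F^K .
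\end{equation}
The entries of $Y_{11},Y_{12},Y_{21}$, together with $\lambda,\delta,\zeta$, are birational coordinates on the matrices of rank $d$. This defines $\zeta(p)$ and gives (a).

Let $B^l$ be the symmetric matrix over $\Z[t]$ whose quadratic form takes the value $2f_l(\zeta;t)$ at $(1,\zeta)$, and let $B^l_0$ be its lower right $K\times K$ block. The scheme measures all entries of $Y_{11},Y_{12},Y_{21}$, and the following linear forms in the entries of $Y_{22}$:
\[
Y_{**},\qquad Y_{i*}-Y_{*i}\quad(i=1,\ldots,K),\qquad \operatorname{tr}(B^lY_{22})\quad(l=1,\ldots,m).
\]
Given the three blocks, these are equivalent to the same forms in $S$. By (\ref{eq:schur}) and the symmetry of $B^l$, their values on $S$ are
\[
\lambda,\qquad 2\lambda\delta_i,\qquad \lambda\big(2f_l(\zeta;t)-\delta^TB^l_0\delta\big).
\]
Any solution has a Schur complement of rank at most one with corner entry $\lambda$, which is therefore of the form (\ref{eq:schur}). It has the same $\delta$, and its $\zeta'$ can be any point of the fiber. This proves (b).

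The scheme has $d(n_1+n_2)-d^2+m-K$ measurements. Under the hypothesis of (c) the generic complex fibers are finite, so $G$ is locally completable, and $|E|\leq d|V|-d^2$ by Theorem \ref{thm:univ}(c).

Finally, $\zeta_i$ is the average of $S_{i*}/S_{**}$ and $S_{*i}/S_{**}$. In terms of the row vectors and their scale factors,
\[
\frac{S_{i*}}{S_{**}}=\gamma_i\cdot\frac1{\gamma_*}\cdot\frac{\det(p_I,p_i)}{\det(p_I,p_*)}.
\]
Each of the three factors is standard Cauchy, and so exceeds $T$ in absolute value with probability at most $1/T$. The same holds for the columns. A union bound over $6K$ events gives (d).
\end{proof}

\section{The complexity of testing global completion}
\label{sec:hard}

A system of equations cannot simply be imposed on a generic configuration, because all measured values are generic. We must hide it in the coefficients of a quadratic map, in such a way that its solvability affects every fiber.

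\subsection{A quadratic map that detects real zeros}

For $z\in\R^n$ write $\hat z=(1,z)$. Let $B_1,B_2,\ldots$ be finitely many real bilinear forms on $\R^{n+1}$, whose coordinates are numbered from $0$. Assume that the quadratic forms $B_j(x,x)$ have no common real zero $x\neq0$ with $x_0=0$. Then
\[
Z=\{z\in\R^n: B_j(\hat z,\hat z)=0\mbox{ for all } j\}
\]
is compact. For $x\in\R^{n+1}$ define a matrix $M(x)$, with $n+1$ columns and depending linearly on $x$, by
\[
M(x)u=\Big((x_iu_{i'}-x_{i'}u_i)_{i<i'},\;\big(B_j(x,u)\big)_j\Big).
\]
A nonzero vector $u$ is in the kernel of $M(x)$, $x\neq0$, exactly when $u$ is parallel to $x$ and all $B_j(x,x)$ vanish. Thus $M(\hat z)$ is injective if and only if $z\notin Z$, and
\[
\sigma=\min_{|x|=|u|=1}|M(x)u|
\]
is positive if and only if $Z=\emptyset$. Let $\mu\geq1$ be the sum of the absolute values of all coefficients of $M$, so that $|M(x)u|\leq\mu|x||u|$. Below, $|\cdot|$ and $\ip{\cdot}{\cdot}$ on matrices are the Frobenius norm and inner product. We abbreviate $M=M(\hat z)$ and $M_i=\partial M/\partial z_i$.

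Fix $\kappa>0$. The variables of our map are $\zeta=(z,W,\Lambda)$, where $W$ has the shape of $M^T$ and $\Lambda$ is $(n+1)\times(n+1)$. Define $f(\zeta)=(a,A,C)$ by
\begin{equation}\label{eq:core}
a_i=\kappa z_i-\ip{\Lambda}{WM_i},\qquad A=W-\Lambda M^T,\qquad C=WM .
\end{equation}
This is a quadratic map with as many outputs as inputs. Its equations are the Lagrange conditions for minimizing $\frac\kappa2|z|^2-a\cdot z+\frac12|W-A|^2$ subject to $WM=C$. At a point $(z,0,0)$ with $z\notin Z$ its Jacobian is nonsingular, because $M^TM$ is invertible.

\begin{proposition}\label{prop:core}
Let $\zeta$ be real and $f(\zeta)=(a,A,C)$.
\begin{enumerate}
\item[(a)] If $Z\neq\emptyset$ and $C$ is invertible, then the real fiber of $\zeta$ has at least two points.
\item[(b)] If $Z=\emptyset$ and $\kappa>\mu^4\sigma^{-4}(|A|+|C|)^2$, then the real fiber of $\zeta$ is $\{\zeta\}$.
\end{enumerate}
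\end{proposition}

\begin{proof}
Fix $(a,A,C)$, and let $z$ vary in $\Omega=\R^n\setminus Z$. In both cases every point of the fiber has $z\in\Omega$; in (a) this is because $WM=C$ forces $M$ to be injective. For $z\in\Omega$ the last two equations of (\ref{eq:core}) have the unique solution
\begin{equation}\label{eq:solve}
\Lambda(z)=(C-AM)(M^TM)^{-1},\qquad W(z)=A+\Lambda(z)M^T .
\end{equation}
Put $\Psi(z)=\frac12|W(z)-A|^2$ and $\Theta(z)=\frac\kappa2|z|^2-a\cdot z+\Psi(z)$. Let dots denote derivatives along a line of unit speed in $\Omega$, so that $\dot M$ is constant. Differentiating the two equations gives
\[
\dot WM=-W\dot M,\qquad \dot W=\dot\Lambda M^T+\Lambda\dot M^T .
\]
Consequently
\begin{align}
\dot\Psi&=\ip{\Lambda M^T}{\dot W}=\ip{\Lambda}{\dot WM}=-\ip{\Lambda}{W\dot M},\label{eq:first}\\
\ddot\Psi&=\ip{\dot\Lambda}{\dot WM}-\ip{\Lambda}{\dot W\dot M}=|\dot W|^2-2\ip{\Lambda\dot M^T}{\dot W}\geq-|\Lambda\dot M^T|^2.\label{eq:second}
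\end{align}
By (\ref{eq:first}), the first equation of (\ref{eq:core}) says that $\nabla\Theta(z)=0$. So the real fiber is in bijection with the set of critical points of $\Theta$ on $\Omega$.

(b) Here $\Omega=\R^n$. The operator norm of $(M^TM)^{-1}$ is at most $\sigma^{-2}|\hat z|^{-2}$, and $|\hat z|\geq1$. By (\ref{eq:solve}), $|\Lambda(z)|\leq\mu\sigma^{-2}(|A|+|C|)$ for all $z$. By (\ref{eq:second}),
\[
\ddot\Theta\geq\kappa-\mu^4\sigma^{-4}(|A|+|C|)^2>0 .
\]
So $\Theta$ is strictly convex and has at most one critical point.

(a) Since $\Psi\geq0$, we have $\Theta\to\infty$ as $|z|\to\infty$. If $z\to z^0\in Z$, then $M(\hat z)\hat z^0\to0$, while $W(z)M(\hat z)\hat z^0=C\hat z^0\neq0$. Hence $|W(z)|\to\infty$, and again $\Theta\to\infty$. The sublevel sets of $\Theta$ are therefore compact subsets of $\Omega$, and $\Theta$ attains its minimum at some point $z^*$.

Suppose that $z^*$ is the only critical point. Choose an open ball $D\subset\Omega$ around $z^*$. By compactness there is $\eta>0$ with $\{\Theta\leq\Theta(z^*)+\eta\}\subset D$. Take a sphere that encloses $Z$, and move it by the negative gradient flow of $\Theta$. It stays in a compact sublevel set, on which $|\nabla\Theta|$ is bounded away from zero wherever $\Theta\geq\Theta(z^*)+\eta$. In finite time the sphere is thus deformed, within $\Omega$, into $D$. This is impossible, since the sphere has winding number one about a point of $Z$, while every map into $D$ has winding number zero about it.
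\end{proof}

If the forms $B_j$ have coefficients in $\Z[t]$ and satisfy our assumption for all real $t$, and $\kappa$ is an integer, then Theorem \ref{thm:quad} applies to (\ref{eq:core}) and yields a minimally locally completable pattern. The determinant of $C=WM$ is a nonzero polynomial in $(\zeta,t)$, so $C$ is invertible at every generic point.

\subsection{Random matrices}

For {\sc Partition} the quantity $\sigma$ is at worst exponentially small. A value of $\kappa$ with polynomially many digits then makes $\Theta$ convex for nearly all Gaussian configurations.

\begin{theorem}\label{thm:gap}
For every $d\geq3$ there is $c>0$ such that it is NP-hard to distinguish the following two kinds of minimally locally completable patterns $G=(V,E)$:
\begin{enumerate}
\item[(U)] a Gaussian matrix $X(p)$ of rank $d$ is uniquely completable over $\R$ with probability at least $1-2^{-|V|^c}$;
\item[(N)] no generic real matrix of rank $d$ is uniquely completable over $\R$.
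\end{enumerate}
More precisely, a polynomial-time reduction sends solvable instances of {\sc Partition} to patterns of kind (N), and unsolvable instances to patterns of kind (U).
\end{theorem}

\begin{proof}
Let $w\in\Z^n$ be an instance of length $\ell\geq2$. Take
\[
B_i(x,u)=x_iu_i-x_0u_0\quad(i=1,\ldots,n),\qquad B_{n+1}(x,u)=u_0\sum_{i=1}^nw_ix_i .
\]
There is no common zero $x\neq0$ with $x_0=0$, and $Z$ is the set of solutions of the instance.

We first show that if $Z=\emptyset$, then
\begin{equation}\label{eq:sigma}
\sigma\geq\sigma_0:=\frac1{12\mu n(1+\|w\|_1)} .
\end{equation}
Let $x,u$ be unit vectors with $|M(x)u|=\sigma$, and choose the sign of $u$ so that $x\cdot u\geq0$. The first block of $M(x)u$ has norm equal to the sine of the angle between $x$ and $u$. Hence $|u-x|\leq2\sigma$, and $|B_j(x,x)|\leq\tau:=3\mu\sigma$ for all $j$. If $\tau>1/(2n)$, then (\ref{eq:sigma}) holds. Otherwise $1=|x|^2\leq(n+1)x_0^2+n\tau$ gives $x_0^2\geq1/(4n)$. The numbers $z_i=x_i/x_0$ then satisfy $|z_i^2-1|\leq4n\tau$ and $|w\cdot z|\leq4n\tau$. So $z$ is within $4n\tau$ of a sign vector $\epsilon$ in each coordinate, and
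\[
1\leq|w\cdot\epsilon|\leq4n\tau(1+\|w\|_1).
\]
This is (\ref{eq:sigma}).

Let $K$ be the number of variables in (\ref{eq:core}), and put
\[
T=6K2^{\ell},\qquad \rho=T^3,\qquad \kappa=10\,\mu^6K^4\rho^4\sigma_0^{-4}.
\]
The integer $\kappa$ has polynomially many digits. Let $G$ be the pattern that Theorem \ref{thm:quad} assigns to (\ref{eq:core}). If $Z\neq\emptyset$, then $G$ is of kind (N) by Proposition \ref{prop:core}(a).

Let $Z=\emptyset$ and let $p$ be Gaussian. By Theorem \ref{thm:quad}(d), with probability at least $1-2^{-\ell}$ all coordinates of $\zeta(p)$ are at most $\rho$ in absolute value. In that event $|\hat z|,|W|,|\Lambda|\leq K\rho$, so $|A|+|C|\leq3\mu K^2\rho^2$. Proposition \ref{prop:core}(b) shows that the real fiber is a single point, and $X(p)$ is uniquely completable. Since $|V|\leq\ell^{1/c}$ for a constant $c>0$ depending only on $d$, the pattern is of kind (U).
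\end{proof}

In particular, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no randomized polynomial-time algorithm approximates the probability of unique completion to within any fixed additive error smaller than $1/2$.

\subsection{Generic matrices}

The parameters $t$ supply a second quantifier, since a generic matrix may choose them freely.

\begin{theorem}\label{thm:sigma}
For every $d\geq3$, it is $\exists\forall\R$-complete to decide whether some generic real matrix of rank $d$ is uniquely completable over $\R$ from a given pattern. This remains true for minimally locally completable patterns.
\end{theorem}

\begin{proof}
The configurations with a unique completion form a semialgebraic set defined over $\Q$. Such a set contains a generic point if and only if it has an interior point, which is also equivalent to having positive Gaussian measure. The property is therefore expressed by the sentence: there are $p_0$ and $r>0$ such that, for all $p$ and $q$, if $|p-p_0|^2<r$ and $X(q)$ agrees with $X(p)$ on $E$, then $X(q)=X(p)$. This proves membership.

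For hardness, take a sentence (\ref{eq:sentence}) of length $\ell$, with its inequalities written as $g>0$. We build a system of equations of degree at most two, with coefficients in $\Z[t_1,\ldots,t_k]$, as follows.
\begin{itemize}
\item Include the variables $x_i$ and $y_j$, with the equations $(1+t_i^2)x_i=2t_i$ and $y_j^2+\bar y_j^2=1$, where the $\bar y_j$ are new variables.
\item For each arithmetic subterm, add a variable and the equation that defines it from its immediate subterms.
\item For each inequality $g>0$, add variables $r,r',v$ with $g=r^2-r'^2$, $rr'=0$, and $v=r^2$. Thus $v=\max(g,0)$.
\item For each conjunction add a variable $v=v_1v_2$, and for each disjunction a variable $v=v_1+v_2$, where $v_1,v_2$ belong to its two parts. Every such $v$ is nonnegative, and is positive exactly when its subformula holds.
\item Require $v=0$ for the whole formula $\theta$.
\end{itemize}
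By induction on subterms and subformulas, all real solutions lie in a ball of integer radius $R=2^{O(\ell)}$ that does not depend on $t$. Add one more variable and the equation $|z|^2=R^2$, where $z$ lists all the variables. Because of this equation, the homogenized system has no nonzero real zero at infinity. Let $B_j$ be bilinear forms representing it, and let $Z_t$ be its real solution set.

Write $x(t)_i=2t_i/(1+t_i^2)$. By construction, $Z_t=\emptyset$ if and only if $\theta(x(t),y)$ holds for all $y\in[-1,1]^{k'}$. The inequalities in $\theta$ are strict and the cube is compact, so this condition on $t$ is open. As $x(t)$ ranges over all of $[-1,1]^k$, some $t$ satisfies it if and only if the sentence is true.

Apply Theorem \ref{thm:quad} to (\ref{eq:core}) with $\kappa=1$. If the sentence is false, then $Z_t\neq\emptyset$ for every $t$, and no generic matrix is uniquely completable, by Proposition \ref{prop:core}(a). If it is true, choose a generic $t$ with $Z_t=\emptyset$. Then choose $\zeta$ generic over $\Q(t)$ and so close to $0$ that $\mu^4\sigma^{-4}(|A|+|C|)^2<1$. By Proposition \ref{prop:core}(b) and Theorem \ref{thm:quad}(a),(b), some generic matrix is uniquely completable.
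\end{proof}

One may also ask for uniqueness at {\em every} generic matrix. For this question universality identifies the problem exactly, and shows that rank three is already the general case.

\begin{theorem}\label{thm:every}
Fix $\F\in\{\R,\C\}$ and $d\geq3$. The following problems are equivalent under polynomial-time reductions.
\begin{enumerate}
\item[(i)] Given a pattern, is every generic matrix of rank $d$ uniquely completable?
\item[(ii)] The same question, with the rank given as part of the input.
\item[(iii)] Given a quadratic map with integer coefficients, is the fiber of every generic point a single point?
\end{enumerate}
\end{theorem}

\begin{proof}
Problem (i) is a case of (ii), and (iii) reduces to (i) by Theorem \ref{thm:quad}. To reduce (ii) to (iii), fix the vectors of the first $d$ rows to be the standard basis, where $d$ is now the given rank. The observed entries become a quadratic map of the remaining coordinates, whose generic points correspond to generic matrices. If the pattern is locally completable, every completion of a generic matrix is generic, so it has exactly one factorization of this form. Otherwise both answers are negative.
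\end{proof}

\section{Gram matrices}
\label{sec:gram}

In the positive semidefinite problem of \cite{SC}, the graph need not be bipartite and may have loops. A real configuration $p$ defines the Gram matrix $J(p)=(p_i\cdot p_j)_{i,j\in V}$. Its completions are the positive semidefinite matrices of rank at most $d$ that agree with it on the edges. We use the reduction of the rectangular problem to this one, which is due to Jackson, Jord\'an, and Tanigawa \cite{JJT}, and include the short argument.

\begin{theorem}\label{thm:gram}
For every $d\geq3$, Theorems \ref{thm:gap} and \ref{thm:sigma} hold for Gram matrices of rank $d$, on locally completable graphs with exactly $d|V|-d(d-1)/2$ edges.
\end{theorem}

\begin{proof}
Let $G$ be a minimally locally completable pattern. Obtain $G^+$ by adding all $d(d+1)/2$ edges and loops on its first $d$ rows. Let $p$ be generic. A configuration with the same inner products as $p$ on $G^+$ can be moved by a unique orthogonal map so that it agrees with $p$ on those $d$ rows. Hence the completions of $J(p)$ on $G^+$ correspond one-to-one to the real configurations $q$ that agree with $p$ on those rows and for which $X(q)$ is a completion of $X(p)$ on $G$.

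Every completion of $X(p)$ is generic, so its first $d$ rows are independent, and it equals $X(q)$ for exactly one such $q$. Thus $J(p)$ and $X(p)$ have the same finite number of real completions. Both hardness statements follow. Membership in $\exists\forall\R$ is proved as before, with $J$ in place of $X$.
\end{proof}

\section{Summary and Discussion}
\label{sec:summary}

Local completion of a generic matrix is decided by the rank of one random completion matrix, just as local rigidity is. For global completion the parallel with rigidity theory fails. From rank three on, generic entries simulate arbitrary linear measurements and arbitrary quadratic maps. As a result it is NP-hard to tell whether a random real matrix is almost always or almost never determined by a given pattern, and $\exists\forall\R$-complete to tell whether it is determined with positive probability. The stress test of \cite{SC} remains a useful certificate of uniqueness, but unless $\mathrm{NP}\subseteq\mathrm{BPP}$ every efficient certificate must miss patterns that determine nearly all matrices.

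Two questions are left open. The first is the case $d=2$, where two projective lines coincide instead of meeting in a point and our construction gives nothing. The second is the complexity of the equivalent problems in Theorem \ref{thm:every}, for which we have neither an efficient algorithm nor an NP-hardness proof. Theorem \ref{thm:gap} does not apply to them, because a pattern of kind (U) may have a very small open set of exceptional matrices. Over $\C$, Theorem \ref{thm:every} shows that an exact efficient test for rectangular matrices of rank three exists if and only if one can efficiently recognize the quadratic maps that are birational onto their images.

\end{document}
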